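\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Proportional Imitation on Lattices of Large Range\\ and on the Square of the Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooper, Dyer and Mohanaraj analysed synchronous proportional imitation for symmetric $2\times2$ games on cycles and complete graphs. They left open whether lattices behave like complete graphs, as simulations suggest. We study this question on the $k$-dimensional torus with $n$ vertices and interaction range $L$. The payoffs and the density of the random initial state are fixed, $L$ is a sufficiently large constant, and $n\to\infty$. In every Prisoner's Dilemma and every Harmony game, the dominant strategy takes over in time $O(\log n)$. In the Snowdrift game both strategies keep a positive density for a time exponential in $n$. We prove this for all Snowdrift games when $k=1$, and for those with $T>S+1$ when $k\ge2$. In the Stag Hunt the analogy fails: on an explicit open set of payoffs, cooperation takes over from every positive initial density. Finally, we show that the range cannot be arbitrary. On the ring with $L=2$, cooperation takes over in every Prisoner's Dilemma whose normalised payoffs satisfy $S\ge-0.01$ and $T\le1.01$.
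\end{abstract}

\section{Introduction}

In an evolutionary game on a graph, each vertex holds a player who plays a fixed game with its neighbours and tends to copy those who do better. The basic question is when the graph changes the outcome that would be seen in a well mixed population.

We consider symmetric games with two strategies, \emph{cooperate} and \emph{defect}. With the usual normalisation, two cooperators each receive $1$ and two defectors each receive $0$. When a cooperator meets a defector, the first receives $S\in[-1,1]$ and the second $T\in[0,2]$. This gives four games: the \emph{Prisoner's Dilemma} ($S<0$, $T>1$), the \emph{Harmony} game ($S>0$, $T<1$), the \emph{Snowdrift} game ($0<S<1<T$) and the \emph{Stag Hunt} ($S<0$, $T<1$). Strategies are updated by \emph{proportional imitation}~\cite{Schlag}, also called the replicator rule. Each player picks a random neighbour, and copies it with probability proportional to that neighbour's payoff advantage.

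Spatial games have been simulated extensively since the work of Nowak and May~\cite{NM}. Proportional imitation was simulated on planar lattices in~\cite{HD,RCS} and on ring lattices in~\cite{SP}. In the ring simulations, cooperators do well in a mild Prisoner's Dilemma when the degree is four, and disappear as the degree grows. The ring of degree four was studied numerically, under a noisy imitation rule, in~\cite{VSS}.

Rigorous results on proportional imitation were obtained by Cooper, Dyer and Mohanaraj~\cite{CDM}. On the complete graph, the dominant strategy of the Prisoner's Dilemma or the Harmony game wins in logarithmic time. The Snowdrift game has an exponentially long period of coexistence, and the Stag Hunt is decided by the initial density. On the cycle, defection wins whenever $T>S+1$, and coexistence occurs only on exceptional lines. They observed that lattices appear to follow the complete graph throughout the $ST$ plane, and that their methods seem unable to prove it. They also suggested that one-dimensional graphs may be unable to help cooperation in the Prisoner's Dilemma.

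Most other rigorous work concerns different dynamics. Under weak selection the process is a perturbation of the voter model, and much is known~\cite{Chen,CDP,Dur14}. Without weak selection, Evilsizor and Lanchier~\cite{EL} studied death--birth updating on the lattices considered here. They proved coexistence at large range when the diagonal payoffs are small enough. They also showed, from the drift of an interface, that cooperators can win a Prisoner's Dilemma on the line under that rule. Further rules are treated in~\cite{ESS,FL}. Hwang, Katsoulakis and Rey-Bellet~\cite{HKR} derived deterministic equations for games with long-range interaction, valid over bounded times.

Here we address both suggestions of~\cite{CDM}. For lattices of large constant range, in any dimension, we prove that the Prisoner's Dilemma and the Harmony game behave as on the complete graph. We prove exponentially long coexistence in every Snowdrift game in dimension one, and in those with $T>S+1$ in higher dimensions. In part of the Stag Hunt quadrant we show that the lattice and the complete graph disagree. We then show that on the square of the cycle, cooperation takes over the whole population in an explicit, though small, open set of Prisoner's Dilemmas.

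A large range does not reduce the problem to the well mixed case. The degree stays bounded as $n\to\infty$, so every local pattern occurs somewhere, including large clusters of cooperators. The process is not monotone, because an extra cooperator enriches the defectors next to it. Moreover, the probability of copying a neighbour is often exactly zero, so a strategy might be unable to enter an empty region. Our main tools are a maximum principle for proportional imitation and an analysis of the edge of an empty region. These are combined with a block construction in the manner of~\cite{BD,Dur95}.

Section~\ref{s:prelim} defines the model. Section~\ref{s:lattice} treats lattices of large range, and Section~\ref{s:square} treats the square of the cycle. Section~\ref{s:disc} compares the results, and Section~\ref{s:conc} lists what remains open.

\section{Preliminaries}\label{s:prelim}

The lattice of dimension $k$ and range $L$ has vertex set $(\Z/N\Z)^k$. Vertices $x$ and $y$ are adjacent if $0<|x-y|\le L$, where $|\cdot|$ is the maximum norm. It has $n=N^k$ vertices and degree $d=(2L+1)^k-1$. For $k=1$ these graphs interpolate between the cycle and the complete graph.

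If a fraction $v$ of its neighbours cooperate, a player's payoff per neighbour is
\[
\pi_C(v)=S+(1-S)v \qquad\text{or}\qquad \pi_D(v)=Tv,
\]
according as it cooperates or defects. Write $\pi_x$ for this payoff at vertex $x$, and let $\alpha=\max\{T,1\}-\min\{S,0\}$. In each generation every vertex $x$, independently and simultaneously, chooses a uniformly random neighbour $y$ and adopts its strategy with probability $(\pi_y-\pi_x)^+/\alpha$. This is the rule of~\cite{CDM}.

The \emph{switching probability} of $x$ is the resulting probability that its strategy changes. We realise the process with independent uniform variables $U(x,t)\in[0,1]$. Vertex $x$ switches between times $t$ and $t+1$ when $U(x,t)$ is less than its switching probability.

\medskip\noindent\textbf{Initial configuration.} At time $0$ the vertices cooperate independently, with a constant probability $p\in(0,1)$.

\medskip
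All asymptotic statements refer to $n\to\infty$ with $S,T,p,k,L$ fixed. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$.

\section{Imitation on lattices of large range}\label{s:lattice}

We state the three results first. In each of them, $L$ is any fixed integer above a threshold $L_0=L_0(S,T,p,k)$.

\begin{thm}\label{t:dom}
Let $k\ge1$ and $L\ge L_0$. With high probability, the Prisoner's Dilemma reaches the all-defect state, and the Harmony game reaches the all-cooperate state, in time $O(\log n)$.
\end{thm}

\begin{thm}\label{t:snow}
Let $0<S<1<T$, and suppose that $k=1$ or $T>S+1$. For $L\ge L_0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$. At every time $t\le e^{cn}$ there are at least $cn$ cooperators and at least $cn$ defectors.
\end{thm}

\begin{thm}\label{t:stag}
Let $S<0$, and suppose that
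\begin{description}
\item[Case I:] $T<\tfrac{S+1}{2}$, or
\item[Case II:] $k=1$ and $T<S+1$.
\end{description}
For $L\ge L_0$, the all-cooperate state is reached in time $O(\log^2 n)$ with high probability. Here $L_0$ does not depend on $p$.
\end{thm}

\subsection{Analysis}

For Theorems~\ref{t:dom} and~\ref{t:snow} we follow one of the two strategies, which we call \emph{focal}. Suppose a player has a fraction $w$ of focal neighbours. Let $f(w)$ be its payoff divided by $\alpha$ if it is focal, and $g(w)$ the same quantity if it is not. Then $f$ and $g$ are affine, with slopes in $[-1,1]$, and $|f(w)-g(w')|\le1$ for all $w,w'\in[0,1]$.

We always assume that $f(0)>g(0)$. This means that the focal strategy is cooperation and $S>0$, or that it is defection and $T>1$. In these two cases $g(w')-f(w)$ is at most $(T-S)/\alpha$ and $1/\alpha$ respectively. So there is $\kappa\in(0,1)$ with
\begin{equation}\label{e:kappa}
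g(w')-f(w)\le 1-\kappa\qquad\text{for all }w,w'.
\end{equation}
The focal strategy is \emph{dominant} if $f>g$ on $[0,1]$. This is so for defection in the Prisoner's Dilemma and for cooperation in the Harmony game.

\subsubsection{The continuum map}

Let $\X$ be the set of measurable functions $u:\RR^k\to[0,1]$, up to null sets, with the weak-$*$ topology. It is compact and metrisable. Write $Q(z,r)=\{x:|x-z|\le r\}$ and $m(u,E)=\int_E u$. For $u\in\X$ define
\begin{align*}
w(x)&=2^{-k}m(u,Q(x,1)),\\
A(x)&=2^{-k}\int_{Q(x,1)}(1-u(y))\,\bigl(g(w(y))-f(w(x))\bigr)^+\,dy,\\
B(x)&=2^{-k}\int_{Q(x,1)}u(y)\,\bigl(f(w(y))-g(w(x))\bigr)^+\,dy,\\
\Phi u&=(1-A)\,u+B\,(1-u).
\end{align*}
Thus $A$ and $B$ are the probabilities of leaving and of adopting the focal strategy. We have $A+B\le1$ and $|w(x)-w(y)|\le k|x-y|$. By~\eqref{e:kappa}, $\Phi u\ge\kappa u+B(1-u)$. So the closed support of $\Phi u$ contains that of $u$, and also contains the open set $\{B>0\}$.

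Let $\xi_t$ be the indicator of the focal vertices at time $t$, extended periodically to $\Z^k$. For a vertex $z$, define $\xi^z_t\in\X$ by $\xi_t^z(x)=\xi_t(z+\lfloor Lx\rfloor)$.

\begin{lem}\label{l:approx}
The map $\Phi$ is continuous. Suppose that $\Phi^t(\K)\subseteq\OO$, where $\K\subseteq\X$ is compact and $\OO$ is open. Then there is $c>0$ such that, for large $L$ and $N\ge L^2$,
\[
\Pr(\xi_t^z\notin\OO\mid\xi_0)\le e^{-cL^k}\qquad\text{whenever }\xi_0^z\in\K .
\]
\end{lem}

\begin{proof}
If $u_j\to u$, then $w_j\to w$ pointwise. For fixed $x$, the payoff differences in $A_j(x)$ and $B_j(x)$ therefore converge in $L^1(Q(x,1))$. Hence $A_j\to A$ and $B_j\to B$ pointwise and boundedly, which gives $\Phi u_j\to\Phi u$.

Metrise $\X$ by $\sum_j2^{-j}|\int(u-u')\varphi_j|$. Here the $\varphi_j$ are continuous and compactly supported, have $L^1$ norm at most $1$, and span a dense subspace of $L^1$. Averages over a lattice neighbourhood differ from the corresponding integrals by $O(1/L)$. So $\E[\xi_1^z\mid\xi_0]$ is uniformly within $O(1/L)$ of $\Phi\xi_0^z$. Given $\xi_0$, the new strategies are independent. Fix $\eps>0$ and apply Hoeffding's inequality to finitely many $\varphi_j$. This shows that $\xi_1^z$ is within distance $\eps$ of $\Phi\xi_0^z$, except with probability $e^{-c(\eps)L^k}$. As $\Phi$ is uniformly continuous, the same follows for $\xi_t^z$ and $\Phi^t\xi_0^z$ by induction. Finally, the compact set $\Phi^t(\K)$ has positive distance from the complement of $\OO$.
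\end{proof}

\subsubsection{Spreading into empty regions}

Say that the focal strategy \emph{spreads at radius $r$} if, for every $u\ne0$ and every $z\in\RR^k$, there is a $t$ with $m(\Phi^tu,Q(z,r))>0$.

\begin{lem}\label{l:spread}
A dominant strategy spreads at every radius $r>0$. In the Snowdrift game, cooperation spreads at some radius. So does defection, provided that $k=1$ or $T>S+1$.
\end{lem}

\begin{proof}
We use the following observation, for $\beta>0$:
\begin{equation}\label{e:creep}
y\in\supp u,\quad f(w(y))-g(w(y))\ge\beta
\quad\Longrightarrow\quad Q\bigl(y,\tfrac{\beta}{2k}\bigr)\subseteq\supp\Phi u .
\end{equation}
Indeed, for $x$ in this cube, $f(w(y'))>g(w(x))$ for all $y'$ close to $y$, so $B(x)>0$. For a dominant strategy, \eqref{e:creep} applies at every point of the support, with a fixed $\beta$. This proves the first claim.

\emph{Cooperation in the Snowdrift game.} Every cooperator earns at least $S$, so $B(x)>0$ whenever $0<w(x)<S/T$. Suppose the nearest point $y$ of $\supp u$ to $z$ has $|y-z|>1$. Let $x$ be the point of the segment $zy$ with $|x-y|=1$. Then $w(x)=0$, and $w$ is small and positive at points of the segment slightly closer to $y$. Hence $x\in\supp\Phi u$. So the distance from $z$ to the support falls by at least $1$ per generation until it is at most $1$, and we may take $r=2$.

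\emph{Defection, $T>S+1$.} Now $f(w)=1-w$ and $g(w)=(1-(1-S)w)/T$. Both are decreasing, and $f-g$ has the sign of $w^*-w$, where
\[
w^*=\frac{T-1}{S+T-1}.
\]
If $T>S+1$ then $w^*>\frac12$. Fix $w_1\in(\frac12,w^*)$. Choose $r$ so that any Euclidean ball of radius at least $r$ covers a fraction at least $1-w_1$ of $Q(y,1)$, for each $y$ on its boundary. While the Euclidean distance from $z$ to the support is at least $r$, a nearest point $y$ has $w(y)\le w_1$. By~\eqref{e:creep}, that distance then falls by a fixed amount in each generation.

\emph{Defection, $k=1$.} Here the outermost defectors may be too crowded to be copied, and we must show that this cannot last. Let $u\neq0$ and $u_t=\Phi^tu$, and suppose that every $u_t$ vanishes on $Q(z,2)$. After a reflection and a translation, every $u_t$ vanishes on $[-4,0]$, and $a_t=\min(\supp u_t\cap[0,\infty))$ decreases to $0$. We must have $\liminf w_t(0)\ge w^*$. Otherwise \eqref{e:creep}, applied at $a_t$ for a suitable large $t$, would put mass to the left of $0$.

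Let $\Omega$ be the set of limit points of $(u_t)$. It is nonempty and compact, and $\Phi(\Omega)=\Omega$. Every $v\in\Omega$ vanishes on $[-4,0]$ and has $w(0)\ge w^*$. Let $b\in[0,1)$ be the largest number such that every $v\in\Omega$ vanishes on $[-4,b]$. Put
\[
\sigma=\frac{(1-S)(w^*)^2}{8T},\qquad I=[b,b+\tfrac\sigma2].
\]
Fix $v\in\Omega$ and $x\in I$, and let $\mu=m(v,I)$. The function $w$ is nondecreasing on $[0,b+1]$. Hence $w(x)\ge w^*$, and so $f(w(x))\le g(w(x))$.

First we bound $B(x)$. For $y\in[x,x+1]$ we have
\[
w(y)\ge w(x)-\tfrac12 m(v,[x-1,y-1])\ge w(x)-\tfrac\mu2,
\]
so $f(w(y))-g(w(x))\le\mu/2$. Also $m(v,[x-1,x])\le\mu$. Therefore $B(x)\le\mu$.

Next we bound $A(x)$. Each $y\in[b-1+\frac12w^*,\,b-1+w^*]$ lies within distance $1$ of $x$. On this interval $v=0$ and $w\le\frac12w^*$. So
\[
g(w(y))-f(w(x))\ge g(\tfrac12w^*)-f(w^*)=\frac{(1-S)w^*}{2T},
\]
which gives $A(x)\ge\sigma$.

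It follows that $m(\Phi v,I)\le(1-\sigma)\mu+\frac\sigma2\mu$. Since $\Phi(\Omega)=\Omega$, the maximum of $m(v,I)$ over $\Omega$ must be zero. This contradicts the choice of $b$, so defection spreads at radius $2$.
\end{proof}

The next lemma turns positivity into a uniform bound. Either the strategy is rare nearby, and then it grows, or it is common nearby, and then it spreads. A similar alternative is used for the nonlocal Fisher--KPP equation in~\cite{HR}.

\begin{lem}\label{l:persist}
Suppose the focal strategy spreads at radius $r$. Then there is $\delta>0$ with the following property. For all $\eps,R>0$ there is $t_0$ such that
\[
m(u,Q(0,R))\ge\eps\quad\Longrightarrow\quad m(\Phi^tu,Q(0,r))\ge2\delta\ \text{ for all }t\ge t_0 .
\]
\end{lem}

\begin{proof}
Let $Q=Q(0,r)$. The open sets $\{u:m(\Phi^tu,Q)>0\}$ increase with $t$, and cover the compact set $\{u:m(u,Q(0,R))\ge\eps\}$. So there are $t'$ and $\eps'>0$, depending on $\eps$ and $R$, such that
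\begin{equation}\label{e:harnack}
m(u,Q(0,R))\ge\eps\quad\Longrightarrow\quad m(\Phi^{t'}u,Q)\ge\eps' .
\end{equation}

Divide $Q$ into equal cubes of side $s\le1$. Choose $\beta>0$ and $0<\eps_0\le s^k/2$ so that $f(w)-g(w')\ge\beta$ for $w,w'\le\eps_0$. Suppose that $m(u,Q(0,r+2))\le\eps_0$. Then $A=0$ and $B\ge\beta w$ on $Q$. A small cube of mass $\mu$ therefore gains mass at least $\beta2^{-k}\mu(s^k-\mu)$. So $m(\Phi u,Q)\ge(1+\gamma)m(u,Q)$, for a constant $\gamma>0$.

Call a time $t$ \emph{crowded} if $m(\Phi^tu,Q(0,r+2))>\eps_0$. The mass in $Q$ is multiplied by at least $\kappa$ in the step after a crowded time, and by at least $1+\gamma$ in any other step. Let $t_1,\eps_1$ be the constants in~\eqref{e:harnack} for the pair $(\eps_0,r+2)$, and put $2\delta=\kappa^{t_1}\eps_1$.

Now let $m(u,Q(0,R))\ge\eps$. The mass in $Q$ is bounded, so by~\eqref{e:harnack} there is a crowded time before some $t_2=t_2(\eps,R)$. Given $t\ge t_1+t_2$, let $t_3$ be the last crowded time not exceeding $t-t_1$. The mass in $Q$ at time $t_3+t_1$ is at least $\eps_1$. At most $t_1$ of the remaining steps follow a crowded time. So the mass at time $t$ is at least $2\delta$.
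\end{proof}

\subsubsection{A maximum principle}

Players of a dominated strategy may still be copied, since they may have better neighbours than those who copy them. The next proof shows that this cannot raise the maximum of their density.

\begin{lem}\label{l:max}
Suppose the focal strategy is dominant. For all $\eps,\eps',R>0$ there is $t_0$ such that, if $m(u,Q(0,R))\ge\eps$ and $t\ge t_0$, then $\Phi^tu\ge1-\eps'$ almost everywhere on $Q(0,R)$.
\end{lem}

\begin{proof}
Let $\beta=\min(f-g)\in(0,1]$. Fix $x$, and put
\[
a(y)=\bigl(g(w(y))-f(w(x))\bigr)^+,\qquad b(y)=\bigl(f(w(y))-g(w(x))\bigr)^+ .
\]
Then $a\le(b-\beta)^+\le(1-\beta)b$, because $b\le1$. Let $\bar b$ be the mean of $b$ over $Q(x,1)$. Suppose that $u\ge h$ on $Q(x,1)$, where $h\in[0,1]$. Then $B(x)\ge h\bar b$ and $A(x)\le(1-h)(1-\beta)\bar b$. Hence $hA(x)\le(1-h)(1-\beta)B(x)$. Since $A+B\le1$, we obtain
\begin{equation}\label{e:max}
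\Phi u(x)\ \ge\ h(1-A(x))+(1-h)B(x)\ \ge\ h+\beta(1-h)B(x).
\end{equation}

Let $r=\beta/(2k)$, so that $B(x)\ge2^{-k}\frac\beta2\,m(u,Q(x,r))$. Take $\delta$ from Lemma~\ref{l:persist} for this radius, and choose $j$ with $(1-2^{-k}\beta^2\delta)^j\le\eps'$. Apply Lemma~\ref{l:persist} to translates of $u$. It shows that $B\ge2^{-k}\beta\delta$ throughout $Q(0,R+j)$, at all times after one that does not depend on $u$. Now apply~\eqref{e:max} in $j$ consecutive generations, starting with $h=0$. Each generation reduces the radius of the cube by $1$, and multiplies $1-h$ by at most $1-2^{-k}\beta^2\delta$.
\end{proof}

\subsubsection{A contour estimate}

Consider \emph{sites} $(i,j)$, with column $i\in\Z/M\Z$ and row $j\in\{0,\dots,J\}$. Each is randomly declared \emph{good} or \emph{bad}. A bad site $(i,j)$ is \emph{faulty} if $j=0$, or if one of $(i-1,j-1)$, $(i,j-1)$, $(i+1,j-1)$ is good. The following is a form of the contour argument for oriented percolation~\cite{Dur84}.

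\begin{lem}\label{l:contour}
Suppose that every set $E$ of sites is entirely faulty with probability at most $\zeta^{|E|}$. Let $\omega=2\cdot10^4\,\zeta^{1/24}$, and assume $\omega\le1$. Then there is an event $\W$, with $\Pr(\W)\le(J+2)\omega^M$, such that
\[
\Pr(\text{all sites of $F$ are bad, and $\W$ fails})\le\omega^{|F|}
\]
whenever the sites of $F$ lie in distinct rows, or lie in distinct columns.
\end{lem}

\begin{proof}
Draw each site as a unit square on a cylinder. Orient the boundary of the union of the bad squares so that they lie on its left. Every corner has equal in-degree and out-degree. A \emph{contour} is a connected component of this boundary. A horizontal boundary edge is a \emph{floor} if its bad square is above it, and a \emph{ceiling} otherwise. For a given contour, the number of floors minus the number of ceilings is the same in every column. Call it the winding number. The winding numbers sum to zero. Let $\W$ be the event that one of them is nonzero.

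Consider a contour of nonnegative winding number which touches $a$ faulty squares. The square above a floor is faulty. So there are at most $a$ floors, and hence at most $a$ ceilings. A vertical edge separates a bad site $(i,j)$ from a good one. Then either $(i,j)$ has a ceiling, or $(i,j+1)$ is faulty. So there are at most $4a$ vertical edges, and the length is at most $6a$.

A square touches at most four contours, and an edge touches at most six squares. Take fixed disjoint edge sets, of total size $\lambda$. If they are all contours of nonnegative winding number, then at least $\lambda/24$ of at most $6\lambda$ specified squares are faulty. This has probability at most $(64\zeta^{1/24})^\lambda$. Also, at most $(6e)^\ell\le17^\ell$ connected sets of $\ell$ edges contain a given edge.

On $\W$ some contour has positive winding number. It has length at least $M$, and uses one of the $J+2$ horizontal edges in the first column. Summing over its length gives the bound on $\Pr(\W)$.

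Suppose that $\W$ fails, and let $s\in F$ be bad. In the column below $s$ there are more floors than ceilings. So the same is true for some contour, and we assign $s$ to it. Having winding number zero, this contour also has an edge above $s$ in that column. A contour of length $\ell$ is therefore assigned at most $\ell$ sites of $F$. It contains one of the first $\ell$ horizontal edges below each of them.

If all of $F$ is bad, the contours used have total length $\lambda\ge|F|$. To specify them, choose one assigned site for each (at most $2^{|F|}$ ways), their lengths (at most $2^\lambda$ ways), and their edges (at most $\prod\ell\,17^\ell\le34^\lambda$ ways). The probability is at most
\[
2^{|F|}\sum_{\lambda\ge|F|}\bigl(2\cdot34\cdot64\,\zeta^{1/24}\bigr)^\lambda\le\omega^{|F|}.\qedhere
\]
\end{proof}

We now define the sites for the imitation process. Suppose the focal strategy spreads at radius $r$. Take $\delta$ from Lemma~\ref{l:persist}, reduced if necessary so that $2\delta\le(2r)^k\min\{p,1-p\}$. A vertex $z$ is \emph{occupied} at time $t$ if $m(\xi_t^z,Q(0,r))\ge\delta$.

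When the focal strategy is dominant, let $\beta=\min(f-g)$. Call a vertex \emph{safe} if it and each of its neighbours have a fraction at least $1-\beta/2$ of focal neighbours. For two such fractions, $f(w)-g(w')\ge\beta/2$. Hence a safe focal vertex cannot switch, and any other safe vertex switches with probability at least $\beta/4$.

In each coordinate choose $\lfloor N/L\rfloor$ points, with consecutive spacings between $L$ and $2L$. Their product is a toroidal grid of $M=\lfloor N/L\rfloor^k$ \emph{centres}. List these as $z_1,\dots,z_M$ along a Hamilton cycle of the grid, so that $|z_i-z_{i+1}|\le2L$. Given an integer $\tau$, declare the site $(i,j)$ good if $z_i$ is occupied at time $j\tau$. In the dominant case we require in addition that all vertices within distance $2L$ of $z_i$ are safe throughout $[(j+1)\tau,(j+2)\tau]$.

\begin{lem}\label{l:faults}
There are $\tau$ and $c>0$, independent of $L$, such that Lemma~\ref{l:contour} applies with $\omega\le e^{-cL^k}$, for large $L$ and $N\ge L^2$.
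\end{lem}

\begin{proof}
Let $\K=\{u:m(u,Q(0,r+2))\ge\delta\}$. By Lemma~\ref{l:persist}, for large $\tau$ the set $\Phi^\tau(\K)$ lies in the open set $\{u:m(u,Q(0,r))>\delta\}$. In the dominant case, Lemma~\ref{l:max} lets us also assume that, for all $t\ge\tau$, the set $\Phi^t(\K)$ lies in
\[
\OO'=\{u:\ w>1-\beta/4\text{ on }Q(0,4)\}.
\]
This set is open, because the functions $w$ are uniformly Lipschitz. For large $L$, if $\xi_t^z\in\OO'$ then all vertices within distance $2L$ of $z$ are safe.

For $j\ge1$, let $E_{ij}$ be the event that $(i,j)$ is bad although one of $z_{i-1},z_i,z_{i+1}$ is occupied at time $(j-1)\tau$. Such an occupation implies $\xi^{z_i}_{(j-1)\tau}\in\K$. So by Lemma~\ref{l:approx}, given the configuration at that time, $E_{ij}$ has probability at most $e^{-c'L^k}$. Given that configuration, it depends only on the $U(x,t)$ with $(j-1)\tau\le t<(j+2)\tau$ and $|x-z_i|\le CL$, where $C$ is independent of $L$.

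Let $E_{i0}$ be the event that $(i,0)$ is bad. It satisfies the same bound, by Hoeffding's inequality and Lemma~\ref{l:approx}. It depends only on initial strategies, and on variables $U(x,t)$ with $t<2\tau$, within distance $CL$ of $z_i$.

If $(i,j)$ is faulty then $E_{ij}$ holds. From any set of sites we can select a fixed proportion, independent of $L$, with two properties: their rows are congruent modulo $3$, and within a row their centres are more than $2CL$ apart. Conditioning row by row, the probability bounds for the selected sites multiply. So we may take $\zeta=e^{-c''L^k}$.
\end{proof}

\subsubsection{Emergence of the dominant strategy}

\begin{proof}[Proof of Theorem~\ref{t:dom}]
Let the dominant strategy be focal, and call the other players \emph{losers}. Suppose there is a loser at time $(J+2)\tau$, and trace its ancestry backwards. At each step, stay at the same vertex if it was already a loser, and otherwise move to a neighbour that was a loser. Let $y_j$ be the position at time $(j+2)\tau$, for $-1\le j\le J$. Let $z_{i_j}$ be the centre nearest to $y_j$, with ties broken by a fixed rule.

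Let $H$ be the set of $j\in\{0,\dots,J\}$ for which $(i_j,j)$ is bad. For any other $j$ in this range, $y_j$ is safe throughout $[(j+1)\tau,(j+2)\tau]$, so it is a loser throughout that period. Hence $y_{j-1}=y_j$ and $U(y_j,(j+1)\tau)\ge\beta/4$. For $j\in H$ there are at most $D=(2\tau L+1)^k$ choices of $y_{j-1}$, given $y_j$.

Thus each $H$ allows at most $nD^{|H|}$ sequences $(y_j)$. Fix $H$ and one such sequence. By Lemma~\ref{l:contour}, and by the independence of the $U(x,t)$, it occurs outside $\W$ with probability at most
\[
\min\bigl\{\omega^{|H|},\ (1-\beta/4)^{J+1-|H|}\bigr\}.
\]
Bound the minimum by the geometric mean, and sum over $H$. The probability that a loser remains is then at most
\[
(J+2)\omega^M+n\Bigl(D\sqrt\omega+\sqrt{1-\beta/4}\Bigr)^{J+1}.
\]
By Lemma~\ref{l:faults}, $D\sqrt\omega\to0$ as $L\to\infty$. So for large $L$ the bracket is less than $1$, and the bound tends to zero for a suitable $J=O(\log n)$.
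\end{proof}

\subsubsection{Coexistence in the Snowdrift game}

\begin{proof}[Proof of Theorem~\ref{t:snow}]
By Lemma~\ref{l:spread}, either strategy may be taken as focal. Choose $L$ so large that $\omega\le1/100$, and let $J\le2^M$. By Lemma~\ref{l:contour}, the probability that some row has at least $M/2$ bad sites is at most
\[
(J+2)\omega^M+(J+1)2^M\omega^{M/2}.
\]
This is exponentially small in $n$, since $M\ge n/(2L)^k$.

An occupied centre has at least $\delta L^k$ focal vertices within distance $(r+1)L$. Each vertex is this close to at most $(2r+3)^k$ centres. So, outside the event above, there are at least $c_1n$ focal vertices at each time $j\tau$ with $j\le J$, for a constant $c_1>0$.

It remains to treat the intermediate times. By~\eqref{e:kappa}, in each generation the focal vertices keep their strategy independently, each with probability at least $\kappa$. By the Chernoff bound, a population of at least $c_1n$ stays above $(\kappa/2)^\tau c_1n$ for $\tau$ generations, except with probability $e^{-c_2n}$. Take $J=\lceil e^{cn}\rceil$ with $c$ small, and apply a union bound over the rows and the two strategies.
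\end{proof}

\begin{rem}\label{r:coop}
The hypothesis that $k=1$ or $T>S+1$ is used only in Lemma~\ref{l:spread}, and only for defectors. The lower bound on the number of cooperators holds for every Snowdrift game and every $k$, when $L\ge L_0$.
\end{rem}

\subsubsection{Emergence of cooperation in the Stag Hunt}

Here a rare seed of cooperators grows without ever shrinking. The mechanism is that of threshold growth~\cite{GG}, and of the spread of a risk-dominant strategy under best response~\cite{Ellison}.

\begin{proof}[Proof of Theorem~\ref{t:stag}]
Let $V_\rho$ be the set of lattice points within Euclidean distance $\rho$ of a given vertex, where $\rho$ is an integer. We claim that, for large $L$, there are $\rho_0$ and $q_0>0$ with the following property. Suppose that $\rho\ge\rho_0$ and all of $V_\rho$ cooperates. Then no cooperator in $V_{\rho+1}$ can switch, and every defector in $V_{\rho+1}$ switches with probability at least $q_0$.

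\emph{Case I.} Choose $v_0\in(0,\frac12)$ with $\pi_C(v_0)>T$. A cooperator with at least $v_0d$ cooperating neighbours earns more than any defector, by a fixed margin. So it is enough to show that each $x\in V_{\rho+1}$ has at least $v_0d$ neighbours in $V_\rho$. Put the centre at $0$. This is clear if $\|x\|_2\le\rho-\sqrt kL$. Otherwise let $\nu=x/\|x\|_2$. If $\rho_0$ is large in terms of $L$, then $x+h\in V_\rho$ whenever $|h|\le L$ and $h\cdot\nu\le-2$. Only $O(L^{k-1})$ of the offsets $h$ have $|h\cdot\nu|<2$. By symmetry, a fraction $\frac12-O(1/L)$ of them have $h\cdot\nu\le-2$, which suffices.

\emph{Case II.} Let $I$ be any interval of at least $2L$ cooperators. Suppose that $x\in I$ has a defecting neighbour $y$, say on its right. Sliding the window $[x-L,x+L]$ to $[y-L,y+L]$ removes only cooperators. So $y$ has at most one more cooperating neighbour than $x$. Also $x$ has a fraction $v\ge\frac12$ of cooperating neighbours. Hence
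\[
\pi_x-\pi_y\ \ge\ \pi_C(v)-\pi_D(v)-\frac Td\ \ge\ \min\Bigl\{\frac{S+1-T}{2},\,1-T\Bigr\}-\frac{T}{2L},
\]
which is positive for large $L$. Apply this to the maximal interval of cooperators containing $V_\rho$. The claim follows, with $\rho_0=L$.

In either case, a ball of radius $\rho_0$ initially cooperates with a positive constant probability, independently for disjoint balls. So w.h.p.\ every vertex is within distance $O(\log n)$ of such a ball. Also w.h.p.\ there is no vertex $x$ with $U(x,t)\ge q_0$ at $\lceil3q_0^{-1}\log n\rceil$ consecutive times $t\le n$. On these events each such ball gains one unit of radius every $O(\log n)$ generations. They cover the torus in time $O(\log^2n)$.
\end{proof}

\section{Imitation on the square of the cycle}\label{s:square}

We now take $k=1$ and $L=2$, so that $x$ is adjacent to $x\pm1$ and $x\pm2$.

\begin{thm}\label{t:square}
Let $-0.01\le S\le0$ and $1<T\le1.01$. On the square of the cycle, for every $p\in(0,1)$, the all-cooperate state is reached in time $O(n)$ with high probability.
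\end{thm}

No run of cooperators is a barrier here, since its ends can always be eroded. The proof instead shows that each end either drifts outwards or has a chance to disappear.

\subsection{Analysis}

We extend the configuration periodically to $\Z$, and write $\eta_x=1$ for a cooperator and $\eta_x=0$ for a defector. As in~\cite{CDM}, the symbol $\star$ denotes an arbitrary state, and square brackets mark the vertex being updated. A vertex is \emph{born} when it switches from $0$ to $1$, and \emph{dies} when it switches from $1$ to $0$.

Let $q=1/(16\alpha)\le1/16$. A vertex switches with probability $q$ times its \emph{rate}. The rate is the sum, over neighbours with the other strategy, of the positive parts of their advantages in total payoff.

Consider a defector with $i$ cooperating neighbours, adjacent to a cooperator with $j$ cooperating neighbours. Then $i\ge1$, and the defector's advantage is $i-j+i(T-1)+(4-j)|S|$. If $i\ge j$, this edge contributes more than $i-j$ to the rate of the cooperator. The contribution is at most $0.04$ if $i=j$, and at most $1.05$ if $i=j+1$. If $i<j$, the edge contributes between $j-i-0.03$ and $j-i$ to the rate of the defector.

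\begin{lem}\label{l:rules}
A vertex can be born exactly when it appears as $111{\star}[0]00$ or as the mirror image of this. Its rate is then in $[0.97,1]$. A cooperator at distance $1$ from a defector has positive rate. No switching probability equals $1$.
\end{lem}

\begin{proof}
Let $s(x)$ be the number of cooperators in $[x-2,x+2]$, so that $|s(x)-s(y)|\le|x-y|$. For a defector $x$ adjacent to a cooperator $y$, we have $i=s(x)$ and $j=s(y)-1$. If $|x-y|=1$ then $i\ge j$. If $y=x-2$, then $j>i$ if and only if $\eta_{x-4}+\eta_{x-3}-\eta_{x+1}-\eta_{x+2}=2$, and then $j=i+1$. The case $y=x+2$ is symmetric, and the two patterns exclude each other. Finally $i-j\le3$, so every rate is less than $13$.
\end{proof}

\subsubsection{Clusters and fronts}

A \emph{cluster} is a maximal run of at least four cooperators, and its \emph{front} is its rightmost vertex. The all-cooperate state has no fronts. A \emph{short gap} is a run of exactly four defectors with a cluster on each side. We compare two consecutive generations, called old and new.

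\begin{lem}\label{l:clusters}
Every new cluster either meets an old cluster or coincides with an old short gap. Every old cluster meets at most one new cluster.
\end{lem}

\begin{proof}
By Lemma~\ref{l:rules}, a vertex born at distance $1$ from an old cooperator appears as $1111[0]00$ or its mirror image. That cooperator is therefore in a cluster. So a new cluster that contains any old cooperator meets an old cluster. Also, births occur only in the first two and last two positions of a run of defectors. So four consecutive births must fill a run of exactly four defectors, and this run is a short gap.

In an old cluster $[a,b]$, only $a$, $a+1$, $b-1$ and $b$ can die. If $b-1$ can die then $\eta_{b+2}+\eta_{b+3}\ge1$, and then $b+1$ cannot be born. So if $b$ is cut off by the death of $b-1$, it is left as a singleton. The same holds for $a$, and the other survivors form an interval.
\end{proof}

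We give each new front a \emph{parent}. This is the front of the rightmost old cluster that its own cluster meets. If it meets none, the parent is the front just to the left of the short gap. By the proof above, a child of the front $b$ lies in $[b-2,b+4]$.

A front has two children only if it is followed by a short gap, the four vertices of the gap are born, and the cooperators at both its ends die. Each of these two cooperators has rate at most $0.04$. If the gap fills and both survive, the front has no child. So two children are at most half as likely as none, and in every configuration
\begin{equation}\label{e:children}
\E[\text{number of children}]\le1-\tfrac12\Pr(\text{no child}).
\end{equation}

Call a front $b$ \emph{free} if its cluster has length at least $10$ and no cluster meets $[b+1,b+10]$.

\begin{lem}\label{l:notfree}
There is $c_0>0$ such that a front which is not free has at most $1-c_0$ descendants in expectation after $15$ generations.
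\end{lem}

\begin{proof}
By~\eqref{e:children}, it is enough to show that the line dies out by then with probability bounded below. We prescribe a sequence of switches, and require all other vertices within distance $20$ of the original front to keep their strategies. There are finitely many local patterns. So, by Lemma~\ref{l:rules}, any permitted sequence of bounded length has probability bounded below.

If the cluster has length less than $10$, let its front die repeatedly until three cooperators remain. Otherwise there are at most nine vertices between the front and the next cluster. Let the cooperators among them die, one at a time from the left. Move the front, by single deaths or single births, until exactly four defectors separate the clusters. Then let all four be born together. In each case the line ends within $15$ generations.
\end{proof}

\subsubsection{The drift of a free front}

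The \emph{type} of a front $b$ is the word $\eta_{b+2}\eta_{b+3}$. Its \emph{score} is $Z=b-\psi(\text{type})$, where
\[
\psi(00)=0,\qquad\psi(10)=0.2,\qquad\psi(01)=0.6,\qquad\psi(11)=1.5 .
\]

\begin{lem}\label{l:drift}
A free front has exactly one child, and the change in score satisfies $\E[\Delta Z]\ge0.03\,q$.
\end{lem}

\begin{proof}
Put the front at $0$. The vertices $-7,\dots,-2$ survive and no short gap follows, so there is one child. The cooperator $-1$ has $j=3$, and the cooperator $0$ has $j=2+\eta_2$. The defector $1$ has $i=2+\eta_2+\eta_3$. If $2$ is a defector, it has $i=1+\eta_3+\eta_4$. By Lemma~\ref{l:rules}, none of $1,2,3,4$ can be born unless the type is $00$. For the other three types, the child is therefore
\begin{itemize}
\item at $-2$, with type $\star0$, if $-1$ dies;
\item at $-1$, with type $0\star$, if $0$ dies and $-1$ survives;
\item at $0$, with $\Delta Z\ge0$, if both survive.
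\end{itemize}
Distinct vertices switch independently.

\emph{Type $11$.} The rates of $-1$ and $0$ total at most $2.1$, and if either dies then $\Delta Z\ge-1$. Vertex $3$ has $j\le2$, because $[2,5]$ is not part of a cluster. So its rate is at least $2$. If it dies while $-1$ and $0$ survive, then $\Delta Z\ge1.3$. Hence
\[
\E[\Delta Z]/q\ge2\cdot1.3\,(1-2.1/16)-2.1>0.15 .
\]

\emph{Type $10$.} The rates of $-1$ and $0$ total at most $0.08$, and if either dies then $\Delta Z\ge-2$. Vertex $2$ has $j\le2$, so its rate is at least $1$. Hence
\[
\E[\Delta Z]/q\ge0.2\,(1-0.08/16)-2\cdot0.08=0.039 .
\]

\emph{Type $01$.} Vertex $-1$ has rate at most $0.04$, and its death gives $\Delta Z\ge-2$. Vertex $0$ has rate at most $2.1$. If it dies and $-1$ survives, the new type is $00$ and $\Delta Z=-0.4$. Vertex $3$ has $j=\eta_4+\eta_5$, so each of the defectors $1$ and $2$ contributes at least $1$ to its rate. Hence
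\[
\E[\Delta Z]/q\ge2\cdot0.6\,(1-2.14/16)-0.4\cdot2.1-2\cdot0.04>0.11 .
\]

\emph{Type $00$.} Vertex $-1$ cannot die, and $1$ is born at rate at least $0.97$. If $0$ dies, the child is at $-1$, and has type $00$ unless $1$ or $2$ is born. So, given that $0$ dies, $\Delta Z$ has mean at least $-1-1.5\cdot2q>-1.2$.

Suppose that $\eta_4=1$. Then $0$ has rate at most $0.08$. Vertex $2$ cannot be born. Nor can $3$, since that would need a cluster starting at $4$. So if $0$ survives, $\Delta Z\ge0.4$ when $1$ is born and $\Delta Z=0$ otherwise. Hence
\[
\E[\Delta Z]/q\ge0.99\cdot0.97\cdot0.4-1.2\cdot0.08>0.28 .
\]

Suppose that $\eta_4=0$. Then $0$ has rate at most $0.04$. Condition on its survival. If $1$ is not born, the front stays at $0$, and the new value of $\psi$ has mean at most $0.2q+0.6q+0.7q^2\le0.85q$.

Now suppose that $1$ is born. A birth at $3$ needs $\eta_5\eta_6\eta_7=111$, and a birth at $4$ needs $\eta_6\eta_7\eta_8=111$. As the front is free, at most one of these is possible, and it has probability at most $q$. If neither occurs then $\Delta Z\ge1$. If one occurs then $\Delta Z\ge0.4$, since either the child is at $1$ with type $10$ or $01$, or it is further to the right. So $\Delta Z$ has conditional mean at least $1-0.6q\ge0.96$. Altogether,
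\[
\E[\Delta Z]/q\ge0.99\,(0.97\cdot0.96-0.85)-1.2\cdot0.04>0.03 .\qedhere
\]
\end{proof}

\subsubsection{Emergence of cooperation}

\begin{lem}\label{l:decay}
There are $\theta,C>0$ and $\lambda<1$, independent of $n$ for large $n$, with the following property. Let $b$ be a front in any configuration, and let $x\in\Z$. After $t$ generations, the expected number of descendants of $b$ at positions at most $x$ is at most $C\lambda^te^{\theta(x-b)}$.
\end{lem}

\begin{proof}
For a front with score $Z$, consider the expectation of $\sum e^{-\theta(Z'-Z)}$, where $Z'$ runs over the scores of its descendants after $t$ generations. Let $a(t)$ be the supremum of this over configurations and fronts.

Scores change by a bounded amount in each generation. So for small $\theta$ there is $\lambda_0\in(0,1)$ that bounds this expectation in two cases: at $t=1$ for a free front, by Lemma~\ref{l:drift}, and at $t=15$ for any other front, by Lemma~\ref{l:notfree}. The Markov property gives
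\[
a(t)\le\lambda_0\max\{a(t-1),a(t-15)\}\qquad(t\ge15).
\]
Hence $a(t)=O(\lambda_0^{t/15})$. The lemma follows, since a score is within $1.5$ of the corresponding position.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:square}]
For some $\ell=\ell(n)\to\infty$, the initial configuration w.h.p.\ contains $2\ell+1$ consecutive cooperators. Condition on such a configuration, and translate this run to $[-\ell,\ell]$. The initial fronts at positive positions are distinct, and all are at least $\ell$. Sum the bound of Lemma~\ref{l:decay} over these fronts and over $t$. With probability $1-O(e^{-\theta\ell})$, none of their descendants ever has position at most $10$. By reflection, the corresponding statement holds for left ends of clusters at negative positions. Assume both events.

We claim that at all times $[-10,10]$ cooperates, and every positive front descends from a positive initial front. The same is claimed for negative left ends. Suppose this holds at time $t$. Then $[-8,8]$ cooperates at time $t+1$. A negative front at time $t$ is at most $-12$, so its children are negative. Thus every positive front at time $t+1$ descends from a positive initial front, and so exceeds $10$. The same argument applies to left ends. So the cluster containing $[-8,8]$ contains $[-10,10]$, and the claim follows.

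If the state at time $t$ is not all-cooperate, periodicity now gives a front in $(0,n)$. It descends from a positive initial front. By Lemma~\ref{l:decay}, the expected number of such descendants is $O(\lambda^te^{\theta n})$. This tends to zero for a suitable $t=O(n)$.
\end{proof}

\section{Discussion}\label{s:disc}

Theorem~\ref{t:dom} limits what spatial structure can do for cooperation. Fix any Prisoner's Dilemma, however mild, and any initial density. Then a large enough constant range eliminates every cooperator, although the initial state contains cooperating clusters much wider than the range. The reason is inequality~\eqref{e:max}: a cluster may export cooperators, but in doing so it is diluted.

Theorem~\ref{t:square} shows that a small range can reverse the outcome, even in one dimension. Take $S=-0.01$ and $T=1.01$, and let the range of the ring vary. Defection takes over for $L=1$ by~\cite{CDM}, cooperation takes over for $L=2$, and defection takes over again for all large $L$. So the effect of the range is not monotone.

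In the Stag Hunt on the complete graph, defection wins if the initial density of cooperators is below $-S/(1-S-T)$; see~\cite{CDM}. For the payoffs in Theorem~\ref{t:stag}, a lattice of large fixed range has no such threshold. The seeds used in the proof are very rare, so simulations of moderate size could easily miss the difference.

\section{Conclusions and open problems}\label{s:conc}

For lattices of large constant range, we have confirmed the behaviour of the complete graph in the Prisoner's Dilemma and the Harmony game. We have also proved exponentially long coexistence in the Snowdrift game, when $k=1$ or $T>S+1$. The analogy is false in part of the Stag Hunt quadrant. On the square of the cycle it is false in part of the Prisoner's Dilemma quadrant.

Several cases are not settled here. We could not prove that defectors persist in Snowdrift games with $T\le S+1$ when $k\ge2$. This would follow from extending Lemma~\ref{l:spread}, which is a purely deterministic statement. We have not determined the density at which the strategies coexist, nor the winner of the Stag Hunt outside the region of Theorem~\ref{t:stag}.

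The thresholds $L_0$ in Theorems~\ref{t:dom} and~\ref{t:snow} come from compactness, and are not explicit. In particular, our results do not cover the planar lattices of degree four or eight that are usually simulated. It would be interesting to know whether Theorem~\ref{t:square} has an analogue on these, or on the ring for every $L\ge3$.

\end{document}
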